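# A Short Proof of the Local Polyak–Łojasiewicz Inequality for Operator Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator score matching learns a quantum Hamiltonian from its Gibbs state without evaluating a partition function. Its main guarantee, due to Shukla, Jayakumar, and Lokhov, is a Polyak–Łojasiewicz inequality on an explicit ball around the true parameters. We prove this theorem by two short arguments. Differentiating $[H,e^H]=0$ shows that the score map has an injective Jacobian, with no formula for the derivative of the matrix exponential. Squaring one Taylor estimate then gives the inequality. The proof needs a weaker hypothesis on the direction operators and reaches six times the original radius. On the original ball, it improves the constant by a factor of at least $35/4$ and removes its dependence on the largest singular value of the Jacobian.

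## I. INTRODUCTION

Inferring the interactions of a quantum system from its thermal state is a basic task in many-body physics. Anshu et al. [1] showed that polynomially many copies of the state suffice. Efficient algorithms were then found by Haah et al. [2] at high temperature and by Bakshi et al. [3] at every fixed temperature.

Classical score matching [4] suggests a route that uses only gradient descent. Shukla, Jayakumar, and Lokhov (SJL) [5] introduced an operator version of this method. Independently, Dong and Leng [6] studied a family of quantum scores that includes the SJL score, and obtained sample-optimal guarantees at high temperature.

The SJL loss is nonconvex in general. The main theorem of Ref. [5] states that, at any temperature, it satisfies a Polyak–Łojasiewicz (PL) inequality [7, 8] near the true parameters. The original proof first shows that a Gram matrix is positive definite, using an integral formula for the derivative of the exponential, a trace argument, and a computation in the energy eigenbasis. It then bounds the projected residual from below and the full residual from above to obtain a local range condition. A projection–singular value lemma converts that condition into the PL inequality.

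In this work, we shorten both stages. For the first, we observe that a perturbation which the scores cannot detect must commute with the Hamiltonian. This reduces the question to the commuting case, where it is immediate. For the second, we test the gradient only in the direction of the parameter error. The projection, the lemma, and the upper bound on the residual all drop out, and the range condition becomes a by-product.

The ingredients have precedents. The operator $e^{H'}e^{-H}$ comes from the identifiability proof of SJL, and differentiating a commutation relation is a standard device in matrix analysis. The second stage adapts the tangential cone method of Hanke, Neubauer, and Scherzer [9]. Its closest forms are due to de Hoop, Qiu, and Scherzer [10, Eqs. (4.14)–(4.15)], who pair the gradient with the error and expand at the current point, and to Kindermann [11, Lemma 2.7], who squares the cone condition. We compare the Taylor remainder with the linearized residual instead of the residual itself, so that the smallest singular value enters directly. None of these results is assumed below.

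## II. LEARNING PROBLEM AND THE LOCAL PL INEQUALITY

### A. Problem formulation

Fix Hermitian matrices $h_1,\dots,h_m$ and arbitrary direction matrices $F_1,\dots,F_n$ on a finite-dimensional Hilbert space. Let $H_\theta=\sum_i\theta_ih_i$ for $\theta\in\mathbb R^m$, and let $\rho\propto e^{-H_{\theta^*}}$ be the data state. The score of a Hamiltonian $H$ along $F_k$ is

$$
\mathscr D_kH=F_k-e^{-H}F_ke^{H}. \tag{1}
$$

Since $\rho$ has full rank, $(A,B)=\sum_k\operatorname{Re}\operatorname{Tr}(\rho A_k^\dagger B_k)$ is a real inner product on $n$-tuples of matrices. We use its norm for tuples, and the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm for parameters. The residual and the loss are

$$
r(\theta)=\big(\mathscr D_kH_\theta-\mathscr D_kH_{\theta^*}\big)_{k=1}^n,\qquad \mathcal L(\theta)=\|r(\theta)\|^2 . \tag{2}
$$

The map $r$ is smooth and $r(\theta^*)=0$. We write $J(\theta)$ for its Jacobian and $\Pi_\theta$ for the orthogonal projection onto the range of $J(\theta)$.

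**Assumptions.** Let $\mathcal A$ be the unital complex algebra generated by the $h_i$. We use two conditions:

- **(C)** Every element of $\mathcal A$ that commutes with all $F_k$ is a multiple of $\mathbb 1$.
- **(N)** The $h_i$ are traceless and linearly independent over $\mathbb R$.

Condition (C) is the completeness condition of SJL. It holds in particular when the $F_k$ generate the full matrix algebra.

**Constants.** For a compact set $\Omega\ni\theta^*$, put

$$
\mathfrak a=\min_{\theta\in\Omega,\ \|u\|=1}\|J(\theta)u\|,\qquad
\mathfrak b=\max_{\theta\in\Omega,\ \|u\|=1}\|J(\theta)u\|. \tag{3}
$$

Thus $\mathfrak a^2$ is the least eigenvalue of the Gram matrix $J^\top J$ over $\Omega$. Let $L_J>0$ be a Lipschitz constant of $J$ on $\Omega$ in operator norm. One exists because $r$ is smooth on $\mathbb R^m$.

### B. The theorem of Shukla, Jayakumar, and Lokhov

Assume (N), and assume that the $F_k$ generate the full matrix algebra. The main theorem [5, Appendix D, Gram bound and Theorem 3] states that $\mathfrak a>0$ and that

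$$
\|\nabla\mathcal L(\theta)\|^2\ge\mu\,\mathcal L(\theta)\quad\text{for }\|\theta-\theta^*\|\le\delta,
\qquad
\mu=\frac{\mathfrak a^4}{(\mathfrak b+\mathfrak a/2)^2},\quad \delta=\frac{\mathfrak a}{3L_J}. \tag{4}
$$

The accompanying range condition [5, Theorem 2] is $\|\Pi_\theta r(\theta)\|\ge\gamma\|r(\theta)\|$ on the same ball, with $\gamma=\mathfrak a/(2\mathfrak b+\mathfrak a)$.

In both statements, the segment from $\theta^*$ to $\theta$ is understood to lie in $\Omega$. The original proof uses this implicitly, and Sec. III B shows that some such restriction is necessary.

## III. RESULTS

### A. A stronger inequality

Under (C) and (N), Appendix A proves that $\mathfrak a>0$. Appendix B then proves

$$
\|\nabla\mathcal L(\theta)\|^2\ \ge\ \big(4\mathfrak a^2-L_J^2\|\theta-\theta^*\|^2\big)\,\mathcal L(\theta) \tag{5}
$$

whenever the segment from $\theta^*$ to $\theta$ lies in $\Omega$.

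For $\|\theta-\theta^*\|\le\delta$, the coefficient in (5) is at least $35\mathfrak a^2/9$. Since $\mathfrak b\ge\mathfrak a$, we have $\mu\le4\mathfrak a^2/9$. Hence (5) implies (4), with a factor $35/4$ to spare. The coefficient remains positive for $\|\theta-\theta^*\|<2\mathfrak a/L_J=6\delta$.

The leading factor $4$ cannot be increased. Let $w$ be a unit eigenvector of $J(\theta^*)^\top J(\theta^*)$ for its least eigenvalue $\sigma^2$. At $\theta^*+tw$,

$$
\nabla\mathcal L=2t\sigma^2w+O(t^2),\qquad \mathcal L=t^2\sigma^2+O(t^3).
$$

So $\|\nabla\mathcal L\|^2/\mathcal L\to4\sigma^2$ as $t\to0$, while $\mathfrak a\to\sigma$ as $\Omega$ runs through shrinking balls around $\theta^*$.

### B. Single-qubit case

This example explains the restriction to $\Omega$. Take $H_\theta=\theta\sigma^z$, directions $\sigma^x,\sigma^z$, and $e^{2\theta^*}=9$. Then

$$
\mathcal L(\theta)=\tfrac1{10}\big(e^{2\theta}-9\big)^2+\tfrac9{10}\big(e^{-2\theta}-\tfrac19\big)^2 .
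$$

For $\Omega=\{\theta^*\}$, every $L_J>0$ is admissible, so $\delta$ can be arbitrarily large. Here $\mathfrak a^2=\mathfrak b^2=292/9$, which gives $\mu>14$. However, $\mathcal L'(0)^2/\mathcal L(0)=144/25$. Thus (4) can fail outside $\Omega$.

### C. Classical Ising models

Let the $h_i$ be distinct nonidentity products of $\sigma^z$ operators, and take one direction $\sigma^x_j$ per site, as proposed in Ref. [5]. These directions do not generate the full matrix algebra, so the hypotheses of Sec. II B fail. However, $\mathcal A$ consists of diagonal matrices, and a diagonal matrix invariant under every spin flip is scalar. Conditions (C) and (N) therefore hold, and (5) applies.

## IV. DISCUSSION

The quantum structure enters the proof only through the injectivity of $J$. The rest is Euclidean geometry and applies to any least-squares loss with zero residual at the target and an injective Lipschitz Jacobian.

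Given injectivity, one could also obtain a PL inequality from positivity of the Hessian near $\theta^*$. The direct lower bound on the Hessian is $2\mathfrak a^2-2\mathfrak bL_J\|\theta-\theta^*\|$, which is positive only up to radius $\mathfrak a^2/(\mathfrak bL_J)$. That argument does not recover (4) when $\mathfrak b/\mathfrak a$ is large.

Like the original theorem, our result concerns the exact population loss. We do not estimate how $\mathfrak a$ and $L_J$ scale with system size or temperature, and we do not treat sampling or truncation errors.

## Appendix A: Injectivity of the Jacobian

**Theorem 1 (Uniform Gram bound).** *Under (C) and (N), $J(\theta)$ is injective for every $\theta\in\mathbb R^m$. Consequently, $\mathfrak a>0$.*

*Proof.* Suppose $J(\theta)u=0$. Put $H=H_\theta$, $X=H_u$, and $Y(t)=e^{H+tX}e^{-H}$. The algebra $\mathcal A$ is finite-dimensional, hence closed, so it contains $Y(t)$ and $Y'(0)$. By (1),

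$$
\mathscr D_k(H+tX)-\mathscr D_kH=e^{-(H+tX)}\,[Y(t),F_k]\,e^{H}. \tag{A1}
$$

Since $Y(0)=\mathbb 1$, differentiating at $t=0$ gives $0=e^{-H}[Y'(0),F_k]e^H$ for all $k$. By (C), $Y'(0)=c\mathbb 1$ for some scalar $c$. In other words, $e^{H+tX}$ has derivative $ce^H$ at $t=0$.

Now differentiate the identity $[H+tX,e^{H+tX}]=0$ at $t=0$:

$$
0=[X,e^H]+[H,ce^H]=[X,e^H]. \tag{A2}
$$

The Hermitian matrices $H$ and $e^H$ have the same eigenspaces, so $X$ commutes with $H$. Therefore $Y(t)=e^{tX}$, and $X=Y'(0)=c\mathbb 1$. By (N), $X=0$ and $u=0$.

Finally, $\mathfrak a$ is the minimum of a positive continuous function on a compact set. ∎

*Remark.* At $t=1$, Eq. (A1) reproduces the identifiability argument of SJL [5, Theorem 1], which needs only (C). If $H$ and $H+X$ have the same scores, then $Y(1)=c\mathbb 1$, so $e^{H+X}=ce^H$ with $c>0$. Taking Hermitian logarithms gives $X=(\log c)\mathbb 1$.

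## Appendix B: Proof of the local PL inequality

### 1. PL inequality and range condition

**Theorem 2 (Local PL inequality).** *Assume (C) and (N). Suppose that the segment from $\theta^*$ to $\theta$ lies in $\Omega$ and that*

$$
\varepsilon:=\frac{L_J\|\theta-\theta^*\|}{2\mathfrak a}\le1 .
$$

*Then, with $\kappa=\sqrt{1-\varepsilon^2}$,*

$$
\|\nabla\mathcal L(\theta)\|\ge2\mathfrak a\kappa\,\|r(\theta)\|,\qquad
\|\Pi_\theta r(\theta)\|\ge\kappa\,\|r(\theta)\|. \tag{B1}
$$

*Proof.* Put $u=\theta-\theta^*$, $r=r(\theta)$, and $v=J(\theta)u$. We may assume $u\ne0$, so that $\|v\|\ge\mathfrak a\|u\|>0$. Since $r(\theta^*)=0$,

$$
\|r-v\|=\Big\|\int_0^1\big(J(\theta^*+su)-J(\theta)\big)u\,ds\Big\|\le\frac{L_J}{2}\|u\|^2\le\varepsilon\|v\| .
$$

Squaring and rearranging gives

$$
2(r,v)\ \ge\ \|r\|^2+\kappa^2\|v\|^2\ \ge\ 2\kappa\,\|r\|\,\|v\|. \tag{B2}
$$

By the chain rule, the left side equals $\langle\nabla\mathcal L(\theta),u\rangle$, which is at most $\|\nabla\mathcal L(\theta)\|\,\|v\|/\mathfrak a$. It also equals $2(\Pi_\theta r,v)$, which is at most $2\|\Pi_\theta r\|\,\|v\|$. Dividing by $\|v\|$ proves both claims. ∎

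The square of the first inequality in (B1) is (5). For $\varepsilon>1$, inequality (5) is trivial. By the comparison in Sec. III A, this completes the proof of the main theorem (4). The range condition of SJL follows as well, since $\|\theta-\theta^*\|\le\delta$ gives $\kappa\ge\sqrt{35}/6>1/3\ge\gamma$.

### 2. Convergence of gradient descent

A local PL inequality yields a convergence rate only if the iterates remain where it holds. Inequality (B2) supplies this step too.

**Corollary 1 (Linear convergence).** *Assume (C) and (N). Let $B\subseteq\Omega$ be a closed ball centered at $\theta^*$ with radius $0<R<2\mathfrak a/L_J$. Let $\Lambda$ be a Lipschitz constant of $\nabla\mathcal L$ on $B$, and set $\nu=2\mathfrak a^2-L_J^2R^2/2$. If $\theta_0\in B$ and $0<\eta\le1/\Lambda$, the iterates $\theta_{j+1}=\theta_j-\eta\nabla\mathcal L(\theta_j)$ stay in $B$ and satisfy*

$$
\mathcal L(\theta_j)\le(1-\eta\nu)^j\mathcal L(\theta_0),\qquad
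\|\theta_j-\theta^*\|^2\le(1-\eta\nu)^j\|\theta_0-\theta^*\|^2 .
$$

*Proof.* Consider one step from $\theta\in B$, with $u=\theta-\theta^*\ne0$ and $g=\nabla\mathcal L(\theta)$. Since $\mathfrak a^2\kappa^2\ge\nu/2$, Eq. (B2) gives

$$
\langle g,u\rangle\ge\mathcal L(\theta)+\tfrac{\nu}{2}\|u\|^2>0 .
$$

Small steps along $-g$ therefore stay in $B$. Let $s\in(0,\eta]$ be maximal with $\theta-sg\in B$. The Lipschitz bound along this segment gives

$$
0\le\mathcal L(\theta-sg)\le\mathcal L(\theta)-s\|g\|^2+\tfrac{\Lambda s^2}{2}\|g\|^2\le\mathcal L(\theta)-\tfrac s2\|g\|^2 . \tag{B3}
$$

Thus $s\|g\|^2\le2\mathcal L(\theta)$, and

$$
\|u-sg\|^2=\|u\|^2-2s\langle g,u\rangle+s^2\|g\|^2\le(1-s\nu)\|u\|^2 .
$$

The point $\theta-sg$ is then interior to $B$, so maximality forces $s=\eta$. This proves the distance bound. The loss bound follows from (B3) and $\|g\|^2\ge2\nu\mathcal L(\theta)$, which is a consequence of (5). ∎

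For $R=\delta$, we have $\nu=35\mathfrak a^2/18>\mu$, so the corollary includes the rate $(1-\eta\mu)^j$ stated in Ref. [5].
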